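# The Extreme Eigenstate of Hermitian Random Band Matrices with Preferential Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest eigenvalue, and the coarse-grained profile of its eigenvector, for the sum of a periodic complex Hermitian Gaussian band matrix of bandwidth $b$ and an independent random diagonal. The diagonal has a box-like distribution of width $W$, with $1\lesssim W\le b^{1/2-\varepsilon}$, and the size $N$ is at most polynomial in $b$. We prove that the eigenvalue fluctuation and the profile are fixed, to leading order, by the diagonal alone. They are the value and the maximizer of a nonlinear variational problem driven by white noise. The profile is flat for $N\ll\ell$ and localized for $N\gg\ell$, where $\ell\asymp b^{8/7}W^{-2/7}$. Between these limits the eigenvalue distribution crosses over from Gaussian to Gumbel.

---

Random band matrices (RBM) with a preferential basis (PB), that is, with a strongly fluctuating diagonal, arose in Shepelyansky's work on two interacting particles [1]. Frahm and Müller-Groeling [2] and Fyodorov and Mirlin [3] analysed their bulk eigenvectors by supersymmetry. There the intensity at a site is a Breit–Wigner factor, set by the diagonal element, times a factor with the statistics of an ordinary RBM. The derivation in [2] starts from a saddle-point equation for a frozen diagonal and replaces the sum in it by its average. The resulting localization length vanishes at the spectral edge. This suggests a question: what does the state at the end of the spectrum look like, and which of the two superposed matrices shapes it?

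Three neighbouring edge problems have been studied. For ordinary RBM the edge length is $b^{6/5}$ [4,5]. For full matrices, a random diagonal shifts the edge by a Gaussian amount [6]. Very recently Chakraborty and Luh [7] treated band graphs, whose entries have a nonzero mean, and found a localization transition at length $b^{5/3}$. Their limit is a linear Schrödinger operator with white noise, whose kinetic term comes from the mean. With a PB the hopping has mean zero, and the limit turns out to be nonlinear.

In this letter we answer the question for unitary symmetry. We show that the frozen saddle-point equation remains accurate at the edge although its average does not, and we derive its continuum limit. This yields the law of the largest eigenvalue and the envelope of its eigenvector.

We work on the ring $\mathbb Z_N$ with
$$H_{ij}=\eta_i\delta_{ij}+\zeta_{ij},\qquad \langle\zeta_{ij}\zeta_{kl}\rangle=S_{ij}\delta_{il}\delta_{jk},\qquad S_{ij}=s(i-j).\tag1$$
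The matrix $\zeta$ is Hermitian, centred and Gaussian. The profile $s\ge0$ is even, nonincreasing in $|r|$ and zero for $|r|>b$, with $\sum_r s(r)=1$ and $s(0)\le C_0/b$. The $\eta_i$ are independent of each other and of $\zeta$. Their common density $\rho_0$ lies between $1/(C_0W)$ and $C_0/W$ on $[-W,W]$ and vanishes elsewhere. We fix $C_0$ and $\varepsilon_0>0$ and let $b\to\infty$ with
$$1/C_0\le W\le b^{1/2-\varepsilon_0},\qquad 2b<N\le b^{C_0}.\tag2$$
Up to the factor $b^{-\varepsilon_0}$, this covers the regime of overlapping resonances of [2]. Constants $c,C$, and those implied by $\asymp$, depend only on $C_0$ and $\varepsilon_0$.

The frozen saddle-point equation, Eq. (6) of [2], can be written as
$$E=\eta_i+1/m_i+(Sm)_i .\tag3$$
Put $\phi_i=1/(\omega-\eta_i)$, where $\omega>W$ is fixed by $\langle\phi^2\rangle=1$, and
$$\bar\phi=\langle\phi\rangle,\quad E_*=\omega+\bar\phi,\quad \sigma^2=1-\bar\phi^2,\quad \kappa=\langle\phi^3\rangle,\quad D=\tfrac12\sum_r r^2s(r).\tag4$$
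Then $E_*$ is the edge of the averaged equation. The relevant scales are
$$\ell=\Big(\frac{D^2}{\kappa\sigma}\Big)^{2/7},\quad u_0=\frac{D}{\kappa\ell^2},\quad \Delta=\frac{\sigma}{\sqrt\ell}=\kappa u_0^2,\quad h=\frac b\ell,\quad L=\frac N\ell .\tag5$$
Comparison with the box distribution gives $\omega^2-W^2\asymp1$. Hence $\phi\le CW$, $\kappa\asymp W$ and $\bar\phi\le C\ln(2+W)/W$. Also $\sigma\asymp1$, because $\bar\phi$ is small for large $W$ and $d\phi/d\eta\ge c$ for bounded $W$. Since $D\asymp b^2$,
$$h^7\asymp W^2/b,\qquad u_0\asymp h^2/W,\qquad \Delta\asymp h^4/W .\tag6$$

To motivate the result, insert $m_i=1/(\omega-\eta_i-u_0v(i/\ell))$ in (3) and expand formally. One finds
$$v''+v^2+\dot B=(E-E_*)/\Delta ,\tag7$$
where $\dot B$ is standard white noise on a circle of length $L$. The edge should be the lowest energy at which (7) has a real solution. We use the dual form of this threshold. For a distribution $U$ on the circle, let
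$$\Lambda(U)=\sup_q\,\big[(U,q)-K(q)\big],\qquad K(q)=\frac14\int\frac{q''^2}{q},\tag8$$
where $q$ runs over smooth positive probability densities. Put $\Lambda_L=\Lambda(\dot B)$. We show below that, almost surely, all maximizing sequences for $\Lambda_L$ converge uniformly to one density $q_L$.

We write $X\prec Y$, or $X=O_\prec(Y)$, if for all $\varepsilon,A>0$ and large $b$ one has $|X|\le b^\varepsilon Y$ with probability at least $1-b^{-A}$. Such bounds are meant simultaneously at all sites or points. The symbols $O_P$ and $o_P$ denote boundedness and smallness in probability. Let $E_1$ be the largest eigenvalue of $H$ and $\psi$ its normalized eigenvector.

**Theorem 1.** *For the model (1), (2), one can construct $\eta$ and $\dot B$ jointly, independently of $\zeta$, so that*
$$E_1=E_*+\Delta\big[\Lambda_L+O_\prec(h^{1/3})\big].\tag9$$
*Moreover, for every measurable $F:\mathbb R\to[0,1]$, which may depend on $b$,*
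$$\sup_{\text{arcs }I}\ \Big|\sum_{i/\ell\in I}F(\eta_i)|\psi_i|^2-\langle F\phi^2\rangle\int_Iq_L\Big|=o_P(1).\tag{10}$$

Thus $|\psi_i|^2\approx\phi_i^2\,q_L(i/\ell)/\ell$ after coarse graining. The factor $\phi_i^2$ is the edge value of the Breit–Wigner factor $C(\eta_i)$ of [2]. The envelope does not involve $\zeta$: two matrices with the same diagonal and independent band parts have asymptotically the same envelope.

To describe the three regimes of $L$, define
$$\gamma=\sup_q\frac{\int q^2}{K(q)^{1/4}},\qquad t_L=7\Big(\frac{\gamma\ln L}{32}\Big)^{4/7},\qquad \delta_L=\frac{4t_L}{7\ln L}.\tag{11}$$
Here $q$ runs over smooth compactly supported probability densities on the line, with $0/0=0$ in $K$. We will see that $0<\gamma\le2$.

**Theorem 2.** *Under the same assumptions:*

*(i) If $L\to0$, then $\sqrt N(E_1-E_*)/\sigma$ converges in law to a standard Gaussian, and $\|Lq_L-1\|_\infty=o_P(1)$.*

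*(ii) For every $L$, the density $q_L$ is almost surely continuous and nonconstant.*

*(iii) If $L\to\infty$, all but $o_P(1)$ of the mass of $q_L$ lies in one arc of length at most $2\ln L$. There are numbers $A_L=(1+o(1))t_L$ such that*
$$\mathrm{Prob}\Big(\frac{E_1-E_*}{\Delta}\le A_L+x\delta_L\Big)\to e^{-e^{-x}},\qquad \int q_L^2=(\gamma+o_P(1))\Big(\frac{\gamma\ln L}{32}\Big)^{1/7}.\tag{12}$$

The proof begins with two bounds on $E_1$ for a fixed diagonal. In free probability the edge is given by Lehner's formula [8], $\inf_{m>0}\max_i[\eta_i+1/m_i+(Sm)_i]$. The general comparison theorems of [9] relate it to $E_1$ with an error of about $b^{-1/4}$, which is much larger than $\Delta$. An upper bound with error about $b^{-2/3}$ is known for centred matrices [10]. We prove directly what we need.

Our assumptions imply $s(r)\ge c/b$ for $|r|\le cb$. This and summation by parts give, for $\hat s(\theta)=\sum_rs(r)e^{\mathrm i r\theta}$ and $|\theta|\le\pi$,
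$$1-\hat s(\theta)\ge c\min(1,b^2\theta^2),\qquad |\hat s(\theta)|\le\min\big(1,C/(b|\theta|)\big).\tag{13}$$

**Lemma 1.** *Let $m$ be a positive vector and $\vartheta=\max_{ij}S_{ij}m_j/(Sm)_i$. Let $\varepsilon>0$, and let $Z$ be diagonal with entries $Z_i=1/m_i+(1+\varepsilon)^2(Sm)_i$. For every integer $n\ge1$ with $(n+1)^3\vartheta^2\le1$,*
$$\mathrm{Prob}(\zeta\not\le Z)\le2(1+\varepsilon)^{-2n}\sum_iZ_im_i .$$

*Proof.* Put $\zeta'=(1+\varepsilon)\zeta$ and $S'=(1+\varepsilon)^2S$. By Markov's inequality it suffices to show that $\langle\mathrm{tr}(Z^{-1}\zeta')^{2n}\rangle\le2\sum_iZ_im_i$.

Wick's rule writes this moment as a sum over rooted orientable one-face maps with $n$ edges, and over labellings $x$ of their vertices by sites. Each term is $\prod_{uv}S'_{x_ux_v}\prod_vZ_{x_v}^{-\deg v}$, which depends only on the labelled graph.

We use Theorem 5 of Chapuy, Féray and Fusy [11]. It gives a bijection between $2^{n+1}$ copies of the set of these maps and the set of pairs $(T,\pi)$. Here $T$ is a rooted plane tree with $n$ edges, and $\pi$ is a permutation of its vertices whose cycles have odd length and carry a sign. The graph of the map is obtained from $T$ by merging the vertices in each cycle. Number the vertices depth-first and sum out the signs. With $c(\pi)$ the number of cycles,
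$$\langle\mathrm{tr}(Z^{-1}\zeta')^{2n}\rangle=\sum_\pi2^{c(\pi)-n-1}\sum_T\ \sum_{x:\,x\circ\pi=x}\ \prod_{uv\in T}S'_{x_ux_v}\prod_{v\in T}Z_{x_v}^{-\deg v}.\tag{14}$$

Now consider a branching process. A vertex labelled $i$ has $k\ge0$ children with probability $(Z_im_i)^{-1}[(S'm)_i/Z_i]^k$. Each child independently gets the label $j$ with probability $S_{ij}m_j/(Sm)_i\le\vartheta$. Multiplying these factors shows that the weight in (14) of a labelled tree with root label $i$ is $Z_im_i$ times its probability.

Reveal the labels in depth-first order. The constraint $x\circ\pi=x$ forces $n+1-c(\pi)$ of them to repeat a specified earlier label, so it has probability at most $\vartheta^{n+1-c(\pi)}$. Finally,
$$\sum_\pi(\vartheta/2)^{n+1-c(\pi)}\le\exp\sum_{j\ge1}(n+1)^{2j+1}(\vartheta/2)^{2j}\le e^{1/3}<2.\qquad\square$$

The lower bound uses the dual form of Lehner's formula (compare [9]).

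**Lemma 2.** *Fix the diagonal elements $H_{ii}$ arbitrarily. For a positive probability vector $p$ put*
$$J=\sum_ip_iH_{ii}+2\sum_i\sqrt{p_i(Sp)_i},\qquad M=\max_i\sqrt{p_i/(Sp)_i},$$
*and let $\Theta>0$ satisfy $p_i(J-H_{ii})\le\Theta$ for all $i$. If $\delta^3>\pi^2s(0)^2M$, then*
$$\mathrm{Prob}(E_1\le J-6\delta)\le\exp\Big(-\frac{c\,b\,\delta^3}{\Theta\ln b}\Big).$$

*Proof.* Let $\chi$ be smooth and nonincreasing, equal to 1 on $(-\infty,0]$ and to 0 on $[\delta,\infty)$. For $E\in[J-6\delta,J-5\delta]$ put $\Pi=\det\chi(H-E)$ and $\mathcal Z(E)=\langle\Pi\rangle$. The probability in question is at most $\mathcal Z(J-6\delta)$, which we may assume positive. The matrix $\Psi_{ij}=-\partial\Pi/\partial H_{ji}$ is positive semidefinite, and $\mathcal Z'=\langle\mathrm{tr}\,\Psi\rangle$.

For $z\in[J-3\delta,J-2\delta]$ let $G=(z-H)^{-1}$ and $g_i=G_{ii}$. On the support of $\Pi$ we have $0<G\le1/\delta$ and $1/g_i\le z-H_{ii}$. Multiply the identity $z-H_{ii}-1/g_i=\sum_{j\ne i}\zeta_{ij}G_{ji}/g_i$ by $\Pi$ and integrate by parts. We have $\partial(G_{ji}/g_i)/\partial\zeta_{ji}=g_j-|G_{ij}|^2/g_i$, and this expression vanishes for $j=i$. Therefore
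$$\Big\langle\Pi\Big[H_{ii}+\frac1{g_i}+(Sg)_i-z-\sum_jS_{ij}\frac{|G_{ij}|^2}{g_i}\Big]\Big\rangle=\Big\langle\sum_{j\ne i}\frac{\Psi_{ij}S_{ji}G_{ji}}{g_i}\Big\rangle .\tag{15}$$

We sum (15) against $p_i$. Write $g_i=e^{y_i}\sqrt{p_i/(Sp)_i}$. On the left we use
$$\sum_ip_i\Big[H_{ii}+\frac1{g_i}+(Sg)_i\Big]=J+2\sum_i\sqrt{p_i(Sp)_i}\,(\cosh y_i-1)\ge J+\frac1M\Big(\sum_ip_iy_i\Big)^2$$
and $\sum_jS_{ij}|G_{ij}|^2/g_i\le s(0)(G^2)_{ii}/g_i=-s(0)\,\partial_zy_i$.

On the right, $0<p_i/g_i\le\Theta$. By Fourier expansion and (13), entrywise multiplication by $S$ multiplies operator norms by at most $N^{-1}\sum_\theta|\hat s(\theta)|\le C\ln b/b$. The same bound holds with the diagonal removed. So $y(z)=\langle\Pi\sum_ip_iy_i\rangle/\mathcal Z$ satisfies, by Jensen's inequality,
$$s(0)y'+\frac{y^2}M+2\delta\le\frac{C\Theta\ln b}{b\,\delta}\,\frac{\mathcal Z'(E)}{\mathcal Z(E)} .\tag{16}$$

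Suppose the right side were at most $\delta$. Then $-s(0)y'\ge\delta+y^2/M$, and $y$ could stay finite only on an interval of length at most $\pi s(0)\sqrt{M/\delta}<\delta$. This is a contradiction. Hence $\mathcal Z'/\mathcal Z\ge cb\delta^2/(\Theta\ln b)$ for all our $E$. Integrate and use $\mathcal Z\le1$. $\square$

We next collect the properties of (8). Let $\bar U$ be the spatial mean of $U$, and let
$$\|U\|_*=\inf\{\|U_0\|_\infty+\|U_1\|_\infty:\ U=U_0+U_1''\}.$$
Since $\int|q''|\le2\sqrt{K(q)}$,
$$|(U,q)|\le\|U\|_*\big(1+2\sqrt{K(q)}\big),\qquad|\Lambda(U)|\le\|U\|_*+\|U\|_*^2 .\tag{17}$$
The functional $\Lambda$ is convex and commutes with adding constants. A convex function bounded on a ball is Lipschitz on the ball of half the radius, so
$$|\Lambda(U)-\Lambda(V)|\le C\big(1+\|V-\bar V\|_*+\|U-V\|_*\big)\|U-V\|_* .\tag{18}$$
By (17), every maximizing sequence has $\limsup K\le C(r+r^2)$, where $r$ may be taken as either $\|U\|_*$ or $\|U-\bar U\|_*$.

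Integration by parts gives $\int q'^4/q^3=\frac32\int q'^2q''/q^2$. The Cauchy–Schwarz inequality then yields $\int q'^4/q^3\le9K$, and
$$\int q'^2/q\le3\sqrt K,\qquad\|q-1/L\|_\infty\le\int|q'|\le2K^{1/4}.\tag{19}$$
Because $K(q+\varepsilon)\le K(q)$, smooth densities with zeros may also be used in (8) and (19). In particular $0<\gamma\le2$.

We also need the implication
$$|U(I)|\le\delta\ \text{ for all arcs with }|I|\le1\quad\Longrightarrow\quad\|U\|_*\le C\delta/\min(1,L).\tag{20}$$
To see it, take $\chi$ supported in $[-1,1]$, equal to $|t|/2$ near 0 and smooth elsewhere. The delta function equals $\chi''+\chi_1$ with $\chi_1$ smooth. Write $U=U*\chi_1+(U*\chi)''$ and integrate by parts in both convolutions. It follows that $\langle\|\dot B\|_*\rangle\le C\sqrt{\ln(1+L)}$ for $L\ge1$. For $L\le1$, integrating twice shows that $\dot B$ minus its mean has norm $O_P(L^{3/2})$.

We can now construct $q_L$. By (19), $\sqrt q$ is bounded in $H^1$ along a maximizing sequence, so the sequence is precompact in the uniform norm. Every limit point $q_L$ satisfies, for bounded $f$,
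$$\Lambda(\dot B+f)\ge\Lambda_L+\int fq_L .\tag{21}$$
For fixed $f$, the convex function $\tau\mapsto\Lambda(\dot B+\tau f)$ is differentiable at almost every $\tau$. By Fubini's theorem and the Cameron–Martin theorem, it is almost surely differentiable at 0. Then (21) determines $\int fq_L$. Taking a countable dense set of continuous $f$ shows that the limit point is unique.

For smooth potentials, the threshold solution of (7) exists and obeys bounds that are uniform in $L$.

**Lemma 3.** *Let $V$ be smooth and $R=(1+\max V-\min V)^{1/4}$. There are a smooth $v$ and a smooth positive density $q$ with*
$$v''+v^2+V=\Lambda(V),\qquad q''+2vq=0 .\tag{22}$$
*They satisfy $|v^{(k)}|\le CR^{k+2}$ for $k\le2$, $|v'''|\le CR^5+|V'|$, and $|q^{(k)}|\le CR^kq$ for $k\le3$.*

*Proof.* Let $\lambda_0=\inf_v\max(v''+v^2+V)$, which lies between $\min V$ and $\max V$. For $\lambda_0<\lambda\le\lambda_0+1$, the equation $v''+v^2+V=\lambda$ has a strict supersolution $v_+$, and very negative constants are subsolutions. Hence it has a solution $v\le v_+$. The difference $d=v_+-v\ge0$ obeys $d''+2vd<0$.

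Let $\mu$ be the top eigenvalue of $\partial^2+2v$, with eigenfunction $q>0$. Pairing with $d$ gives $\mu<0$. For $r=q'/q$ we have $r'+r^2+2v=\mu$, and so $2\int v\chi^2\le\int\chi'^2$ for all smooth compactly supported $\chi$ on the line.

At a minimum of $v$ the equation gives $v^2\le R^4$, so $v+R^2\ge0$ everywhere. The preceding inequality then bounds the mean of $v+R^2$ over $|t-t_0|\le1/R$ by $CR^2$. On that interval $v+2R^2-R^4(t-t_0)^2/2$ is concave and nonnegative, so its central value is at most twice its mean. Thus $|v|\le CR^2$. The equation and interpolation bound the derivatives of $v$.

Let $\lambda\downarrow\lambda_0$ along a convergent subsequence. The limit has $\mu\le0$. If $\mu<0$, then $v+\varepsilon q$ contradicts the definition of $\lambda_0$ for small $\varepsilon$. So $\mu=0$. At extrema of $r$ we have $r^2=-2v$, which gives the bounds on $q$. Finally, every density $\tilde q$ satisfies
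$$\lambda_0=\int(V\tilde q+v\tilde q''+v^2\tilde q)\ge(V,\tilde q)-K(\tilde q),$$
with equality for $\tilde q=q$. Hence $\lambda_0=\Lambda(V)$. $\square$

We now prove (9), including a source term that will give access to the eigenvector. Fix $F$, a number $|\tau|\le1$ and an arc $I$ with $|I|\le1$. Put $f_i=\tau1_I(i/\ell)F(\eta_i)$ and $\alpha=\langle F\phi^2\rangle$. We show that, uniformly in these choices and with a coupling that does not depend on them,
$$E_1(H+\Delta\,\mathrm{diag}f)=E_*+\Delta\big[\Lambda(\dot B+\tau\alpha1_I)+O_\prec(h^{1/3})\big].\tag{23}$$

The variables $X_i=\phi_i-\bar\phi+\Delta\phi_i^2f_i$ are independent, bounded by $CW$, and of bounded variance. Also $\sum_i\langle X_i\rangle^2\le C$. For deterministic coefficients, Bernstein's inequality gives
$$\sum_ic_iX_i\prec\|c\|_2+W\|c\|_\infty .\tag{24}$$
In the same way, for $n=1,2,3$ and $k=0,1,2$,
$$\sum_rs(r)(r/b)^k\big(\phi_{i+r}^n-\langle\phi^n\rangle\big)\prec W^{n-2}h^{7/2}.\tag{25}$$

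We split the noise into slow and fast parts. Let $\nu=(\ell\Delta)^{-1}\sum_iX_i\delta_{i/\ell}$. Let $V$ be its projection on the Fourier modes $k\in(2\pi/L)\mathbb Z$ with $|k|\le\Omega=h^{-1/3}$. Then
$$V-\bar V\prec h^{-1/6},\qquad V'\prec h^{-1/2},\qquad\|\nu-V\|_*\prec h^{1/2}.\tag{26}$$
Indeed, by Parseval's identity the first two quantities have the form (24), with $\|c\|_2\le C\Omega^{1/2}$ and $C\Omega^{3/2}$ respectively. For the third, $\nu-V=-(\Gamma*\nu)''$ with $\Gamma(t)=L^{-1}\sum_{|k|>\Omega}k^{-2}e^{\mathrm ikt}$. Since $\int\Gamma^2\le C\Omega^{-3}$ and $\int\Gamma'^2\le C/\Omega$, comparison with a Riemann sum gives $\|c\|_2\le C\Omega^{-3/2}$. In each case $W\|c\|_\infty$ is at most $Ch^4\Omega^{1/2}$ times the stated bound. A polynomially fine grid gives uniformity in $t$.

The fast part is removed by a corrector. Let $w=QX$, where $Q$ is the circulant matrix with symbol $1_{|\theta|>\Omega/\ell}\,\hat s/(1-\hat s)$. By construction and (26),
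$$(SX)_i+(Sw)_i-w_i=\Delta\sum_jS_{ij}V(j/\ell)=\Delta\big[V(i/\ell)+O_\prec(h^{1/2})\big].\tag{27}$$
By (13), the symbol is at most $C(b\theta)^{-2}+C|b\theta|^{-1}$ in modulus. So the rows of $Q$ have Euclidean norm at most $Cb^{-2}(\ell/\Omega)^{3/2}\asymp u_0h^{1/2}$, and $W|Q_{ij}|\prec W/(bh)\asymp u_0h^4$. We claim that
$$w\prec u_0h^{1/2},\qquad\sum_jS_{ij}(\phi_j^2-1)w_j\prec u_0h^4 .\tag{28}$$

The first bound is (24). For the second, split $w_j=\sum_lQ_{jl}X_l$ into the parts $l=j$, $l<j$ and $l>j$. The first part is handled by the bound on $W|Q_{jj}|$ and (25). Each of the other two is $O_\prec(u_0h^{1/2})$ by (24), and produces a martingale in increasing or decreasing $j$. Truncate these predictable factors and apply the martingale form of Bernstein's inequality [12]. This gives the bound $u_0h^{1/2}(W/\sqrt b+W^2/b)\asymp u_0h^4$.

Now take $v,q$ from Lemma 3 for this $V$. Since $R\prec h^{-1/24}$, we have $v\prec h^{-1/12}$, $v'\prec h^{-1/8}$, $v''\prec h^{-1/6}$ and $v'''\prec h^{-1/2}$. Our trial vectors are
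$$u_i=u_0v(i/\ell)+w_i,\qquad m_i=\frac1{\omega-\eta_i-\Delta f_i-u_i},\qquad p_i\propto m_i^2\,q(i/\ell).$$
Because $\phi_j(u_j+\Delta f_j)\prec h^{23/12}$, the vector $m$ is positive and may be expanded. For $|j-i|\le b$, and with $v,q,V$ evaluated at $i/\ell$ from now on,
$$\begin{aligned}m_j&=\bar\phi+X_j+\phi_j^2u_j+\phi_j^3u_0^2\big[v^2+O_\prec(h^{5/12})\big],\\ m_j^2&=\phi_j^2+2\phi_j^3u_0\big[v+O_\prec(h^{1/2})\big].\end{aligned}\tag{29}$$

Taylor's formula and (25) give $\sum_jS_{ij}\phi_j^2v(j/\ell)=v+D\ell^{-2}v''+O_\prec(h^{5/2})$. We combine this with (25) and (27)–(29), and use $u_0D/\ell^2=\kappa u_0^2=\Delta$. At every site,
$$\begin{aligned}\eta_i+\Delta f_i+\frac1{m_i}+(Sm)_i&=E_*+\Delta\big[v''+v^2+V+O_\prec(h^{5/12})\big]\\&=E_*+\Delta\big[\Lambda(V)+O_\prec(h^{5/12})\big].\end{aligned}\tag{30}$$
The same expansion applied to $q$, with $\kappa u_0=D/\ell^2$ and the second equation in (22), gives
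$$\frac{m_i^2(Sp)_i}{p_i}=1+\frac D{\ell^2}\Big(\frac{q''}q+2v\Big)+O_\prec(h^{5/2})=1+O_\prec(h^{5/2}).\tag{31}$$

We now condition on $\eta$ and apply the two matrix bounds. By (25) we have $Sm\prec1/W$ and $Sm\ge S(m^2)/\max m\ge c/W$. Thus $\vartheta\le Ch^7$ in Lemma 1, and we can take $n\asymp h^{-14/3}$ and $\varepsilon=(\ln b)^2/n$. The largest eigenvalue then exceeds the maximum of (30) by at most $3\varepsilon\max Sm\prec\Delta h^{2/3}$.

For Lemma 2, applied to $H+\Delta\,\mathrm{diag}f$, we write
$$J=\sum_ip_i\Big[\eta_i+\Delta f_i+\frac1{m_i}+(Sm)_i\Big]+\sum_ip_i\zeta_{ii}-\sum_i\Big(\sqrt{p_i/m_i}-\sqrt{m_i(Sp)_i}\Big)^2 .$$
By (31), the last sum is $O_\prec(h^5)\sum_ip_i(Sm)_i\prec\Delta h$. Again by (31), $M\le CW$ and $p_i\le Cm_i^2/b$. The Gaussian middle sum is therefore $O_\prec(W/b)=O_\prec(\Delta h^3)$. So $J$ also equals the right side of (30).

It follows that $J$ minus the $i$th diagonal element is $1/m_i+O_\prec(1/W)$, and we may take $\Theta\prec W/b$. Choose $\delta=b^{\varepsilon}(W/b^2)^{1/3}\asymp b^\varepsilon\Delta h^{2/3}$, with $\varepsilon>0$ arbitrary. Together the two lemmas give
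$$E_1(H+\Delta\,\mathrm{diag}f)=E_*+\Delta\big[\Lambda(V)+O_\prec(h^{5/12})\big].$$

It remains to replace $V$ by white noise. Cut the ring into blocks of between $\ell/3$ and $\ell$ sites, or use one block if $N<\ell$. In each block, embed the partial sums of $(\phi_i-\bar\phi)/(\sigma\sqrt\ell)$ in an independent Brownian motion by Skorokhod's construction. The steps are bounded by $Ch^4$. The time increments have mean $1/\ell$ and variance at most $Ch^8/\ell$, and are $O_\prec(h^8)$. Their partial sums therefore deviate from their means by $O_\prec(h^4)$, and the Brownian values by $O_\prec(h^2)$.

Concatenate the motions, each run for the rescaled length of its block, to define $\dot B$. The source part of $\nu$ differs from $\tau\alpha1_I$ by $O_\prec(h^4)$ on every arc, by Bernstein's inequality. Since $L>h$, (20) gives $\|\nu-\dot B-\tau\alpha1_I\|_*\prec h$. Now (18) and (26) bound the change of $\Lambda$ by $O_\prec(h^{-1/6}h^{1/2})$. This proves (23), and hence (9).

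We prove Theorem 2 next, since (10) uses it. For $L\to0$, (17) shows that $\Lambda_L$ is the spatial mean of $\dot B$, a Gaussian of variance $1/L$, up to $O_P(L^{3/2})$. Also $K=o_P(1)$ along maximizing sequences. With (9) and (19) this proves (i).

For (ii), continuity holds by construction. Maximizing sequences converge weakly in $H^1$, and $\dot B\in H^{-1}$. If $q_L$ were constant, $\Lambda_L$ would thus be at most the mean of $\dot B$. But adding a small Fourier mode to the constant density almost surely gains at first order in (8), and costs only at second order.

For (iii), divide the circle into $n=\lfloor L/\ln L\rfloor$ equal long arcs. Centre a short arc of length $T=(\ln L)^{3/4}$ at each endpoint. For each of these $2n$ arcs, let $Y_a$ be the supremum (8), with $U=\dot B$, over densities supported in that arc. The long arcs give independent copies of one variable $Y$.

Let $t=xt_L$ with $x>0$ fixed. The event $Y>t$ says that the Gaussian process $(\dot B,q)/(t+K(q))$ exceeds 1 somewhere. Its variance satisfies
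$$\frac{\int q^2}{(t+K)^2}\le\frac{\gamma K^{1/4}}{(t+K)^2}\le\frac\gamma{64}\Big(\frac t7\Big)^{-7/4}=\frac{x^{-7/4}}{2\ln L}.\tag{32}$$
Near-optimizers of (11), dilated so that $K=t/7$, approach this bound. Apply (17) on the arc closed up to a circle: the expected supremum is at most $C\sqrt{\ln\ln L/t}\to0$. The Borell–TIS concentration inequality, and a single $q$ for the lower bound, give
$$\mathrm{Prob}(Y>xt_L)=L^{-x^{7/4}+o(1)} .$$

Let $\Phi$ be the standard normal distribution function. Ehrhard's inequality [13] says that $\Phi^{-1}$ of Gaussian measure is concave under Minkowski combinations of convex sets. Since $Y$ is convex in the noise, $g(t)=\Phi^{-1}(\mathrm{Prob}(Y\le t))$ is concave. We have just shown that $g(xt_L)/\sqrt{2\ln L}\to x^{7/8}$, and concavity makes the slopes converge as well. Define $A_L$ by $\mathrm{Prob}(Y>A_L)=1/n$. Then $A_L/t_L\to1$, and
$$g(A_L+x\delta_L)=g(A_L)+\frac{x+o(1)}{\sqrt{2\ln L}},\qquad n\,\mathrm{Prob}(Y>A_L+x\delta_L)\to e^{-x}.$$
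Hence the points $(Y_a-A_L)/\delta_L$ of the long arcs converge to a Poisson process of intensity $e^{-x}dx$. A long arc contains a diverging number of disjoint copies of a short one, so the short arcs contribute no points in the limit.

To compare with $\Lambda_L$ we use an analogue of the IMS localization formula for Schrödinger operators. Take a partition of unity $\chi_a$ subordinate to the $2n$ arcs, with $\chi_a'^2\le C\chi_a/T^2$ and $\chi_a''^2\le C\chi_a/T^4$. Normalized fourth powers of smooth cutoffs have these properties. The cross terms cancel in the sum over $a$, and (19) gives
$$\sum_aK(\chi_aq)-K(q)=\frac14\sum_a\int\frac{(2\chi_a'q'+\chi_a''q)^2}{\chi_aq}\le\frac{C(1+\sqrt{K(q)})}{T^2}.$$
Along maximizing sequences $K=O_P(\ln L)$, and $K$ is homogeneous of degree one. With $\mu_a=\int\chi_aq_L$ we obtain
$$\max_aY_a\le\Lambda_L\le\sum_a\mu_aY_a+O_P(1/\ln L).\tag{33}$$
Since $\delta_L\asymp(\ln L)^{-3/7}$, this and (9) prove the Gumbel law. The two largest $Y_a$ differ by an amount of order $\delta_L$ in probability. So (33) also forces $1-\mu_{a_*}=O_P((\ln L)^{-4/7})$ for the best arc $a_*$, which is the localization claim.

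The same inequality shows that along a maximizing sequence the normalized piece $\chi_{a_*}q$ has value $(1+o_P(1))t_L$. Restrict (32) to densities whose $\int q^2$ differs from $\gamma(t_L/7)^{1/4}$ by at least a fixed fraction. For $x$ near 1, the variance bound then drops by a fixed factor. By Borell–TIS and a union bound, there is $x<1$ such that, with probability tending to one, no such density reaches $xt_L$ in any long arc. The remainder $(1-\chi_{a_*})q_L$ has squared $L^2$ norm at most $(1-\mu_{a_*})\|q_L\|_\infty=o_P(1)$, by (19). This proves the second formula in (12) and completes the proof of Theorem 2.

Finally we prove (10). Divide the circle into equal cells $I_j$ of length $\asymp\min(1,L)/\ln b$. By (19), their largest $q_L$-mass is $o_P(1)$. Take $\tau=h^{1/6}$ and put
$$d_j=\Lambda(\dot B+\tau\alpha1_{I_j})+\Lambda(\dot B-\tau\alpha1_{I_j})-2\Lambda_L\ge0 .$$
Use $\psi$ as a trial vector in (23) with both signs of the source, and combine with (21). This gives
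$$\tau\Big|\sum_{i/\ell\in I_j}F(\eta_i)|\psi_i|^2-\alpha\int_{I_j}q_L\Big|\le d_j+O_\prec(h^{1/3}).$$

Let $q^\pm$ be the limiting densities for the two shifted noises. Applying (21) to them gives $d_j\le\tau\alpha\int_{I_j}(q^+-q^-)$. By the Cameron–Martin formula and $\int q_L=1$,
$$\sum_j\langle d_j\rangle\le2\tau\Big\langle\sum_j\big|\sinh\tau\dot B(I_j)\big|\int_{I_j}q_L\Big\rangle\le2\tau\big\langle\max_j|\sinh\tau\dot B(I_j)|\big\rangle\le C\tau^2\sqrt{\ln b}.$$
The largest error in a cell is therefore $O_P(h^{1/7})$.

An arc of length at most $(\ln b)^2$ meets $O((\ln b)^3)$ cells, so (10) holds for all such arcs. If $L>(\ln b)^2$, Theorem 2(iii) provides one such arc carrying almost all of $q_L$. By the case $F=1$, it also carries almost all of $|\psi|^2$. Hence (10) holds for all arcs, and Theorem 1 is proved.

The results become explicit for the flat band, $s=1/(2b+1)$, and the box distribution considered in [1,2]. In our normalization $W=\sqrt3\,W_b$, and
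$$\omega=\kappa=\sqrt{1+W^2},\qquad\bar\phi=\frac{\operatorname{arsinh}W}W,\qquad D=\frac{b(b+1)}6 .$$
For $W\gg1$ this gives
$$\ell\simeq\Big(\frac{b^4}{36W}\Big)^{2/7},\qquad\Delta\simeq\Big(\frac{36W}{b^4}\Big)^{1/7}.\tag{34}$$
The bulk localization length found in [2] is $\xi\simeq\pi^2b^2/6W^2$. Thus $\ell/b\asymp(\xi/b)^{1/7}$, and both lengths approach the bandwidth as the resonances cease to overlap.

The edge state also has a second scale. By (10), for $W\to\infty$ and fixed $y>0$, its weight on the sites with $\eta_i<W-y/W$ tends to $1/(1+2y)$. It therefore lives on a fraction of order $W^{-2}$ of the sites under its envelope.

In conclusion, the extreme state of a Hermitian RBM with PB, in the range (2), is governed by the spatial fluctuations that averaging the saddle-point equation discards. Its energy, position and envelope all follow from the variational problem (8). We have not treated real symmetric matrices, since Lemma 1 relies on orientable maps, nor the distribution of individual components. For weak diagonals, (5) formally gives $\ell\asymp b^{6/5}$ at $W\asymp b^{-1/5}$. This suggests that the PB controls the edge down to that strength, but our proof does not reach it.
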